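\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}

\begin{document}
\title{A Fixed Leader Is Nearly Round-Optimal for Heterogeneous Decentralized Federated Learning over Independent Reciprocal Lossy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) in device-to-device (D2D) networks has to cope with heterogeneous data and lost packets. Its topologies are usually designed from an upper bound for one update rule. We determine what the best topology and the best algorithm achieve together. We assume a $\beta$-smooth nonconvex global objective with initial gap $\Delta$ in unrestricted dimension, bounded gradient variance, and heterogeneity controlled by known client representations. Links fail independently, with arbitrary probabilities that agree in the two directions, and packet size is unrestricted. Topologies are scheduled without delivery feedback from any family of undirected graphs, such as those of bounded degree. With $N$ clients and $T$ rounds, the minimax squared gradient norm at the best client equals $\min\{\beta\Delta,\min_R(\beta\Delta R/T+\bar H(R))\}$ up to a factor $O(\log^6 NT)$. Here $\bar H(R)$ is a round-trip neighborhood discrepancy, which counts only gradients that answer a client's model and return to it within $R$ rounds. The rate is attained by a periodic schedule in which one fixed client makes every update. The proof uses the spread lemma from the theory of random thresholds. Examples show that the formula can fail by a polynomial factor if links are not reciprocal, if they are dependent, or if acknowledgements steer the topology.
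\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, Topology learning, Data heterogeneity, Unreliable links, Minimax rates.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} federated learning (DFL) lets wireless devices train a common model over device-to-device (D2D) links. Any device may advance the model, so training can proceed wherever the channel happens to be good. The designer chooses both the links that are active in each round and the algorithm that runs on them.

Two obstacles interact in this choice. A device needs gradients from others whose data complement its own, and the links to those devices may drop most packets. Wu \emph{et al.}~\cite{wu} combined the two effects in an unreliable links-aware neighborhood discrepancy, the mean squared error of the gradient that a device aggregates in one round. They learn a sparse topology by approximately minimizing it. Their analysis concerns one update rule, however, and their bound does not vanish as the number of rounds grows. This leaves open which quantity governs the best possible convergence, and how a near-optimal system should be organized.

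Several lines of work bear on these questions. Mixing weights were adapted to lossy links in~\cite{ye} and to the data in~\cite{lebars,dandi}, again through upper bounds for particular methods. The lower bounds in~\cite{lu,huang} concern worst-case networks with a given mixing parameter. The graph oracle model of~\cite{woodworth} covers arbitrary communication patterns, with bounds for convex problems that use only the depth and size of the pattern. The closest work is that of Tyurin and Richt\'arik~\cite{tr}. For deterministic symmetric delays, and for identical or entirely unrelated local objectives, they show that one pivot worker is optimal among zero-respecting methods up to a factor $\log N$. Later work treats varying computation speeds~\cite{tyurin24} and bandwidth limits~\cite{tyurin26}. Packet loss raises a difficulty that fixed delays do not. Among many weak links, some succeed in every round, and an algorithm can follow these successes through the network. Its speed then need not be visible from any single client.

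This paper makes three contributions, under the assumptions of Sections~\ref{sec:model} and~\ref{sec:conv}. (1) For every network of independent reciprocal links, every set of representations and every family of admissible topologies, we determine the minimax error up to logarithmic factors. The lower bound covers all randomized algorithms and all schedules chosen without delivery feedback. (2) We prove that following the successful links gains at most a polylogarithmic factor over a fixed leader with a periodic schedule. Topology learning thereby reduces to minimizing a round-trip discrepancy over one period. (3) We show that reciprocity, independence and the absence of feedback are each needed, and that a logarithmic loss cannot be avoided.

Our main tool is the spread lemma of~\cite{fknp}, with the extraction of a small core as in~\cite{alwz}. The hard function adapts the chain constructions of~\cite{carmon,arjevani}, and hides each step by a Gaussian analogue of linear secret sharing~\cite{kw}. Our algorithm uses the longest-chain rule of~\cite{nakamoto}, with random priorities as in randomized consensus~\cite{aspnes}.

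\section{System Model}\label{sec:model}
This section describes first the algorithms and then the links. Throughout, there are $N\ge2$ clients and $T\ge1$ rounds, and $\Lambda:=\ln(2NT)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Decentralized optimization over unreliable D2D networks}
The clients seek a point with small gradient of
\begin{equation}
f(\w):=\frac1N\sum_{i=1}^Nf_i(\w),\quad f_i(\w):=\E_{Z\sim P_Z^i}F(\w,Z),
\end{equation}
where $\w\in\R^d$. We call a pair $x=(i,t)$ of a client and a round an \emph{event}. At this event, client $i$ reads the packets delivered in round $t-1$, chooses a point $\w_x$, evaluates $\nabla F(\w_x,Z_x)$ on a fresh independent sample $Z_x\sim P_Z^i$, and transmits.

The \emph{trace} $\omega$ is the set of triples $(j,i,t)$ for which the packet from $j$ to $i$ in round $t$ is delivered. Let $\prec$ be the transitive closure of the relations $(i,t)\prec(i,t+1)$ and, for $(j,i,t)\in\omega$, $(j,t)\prec(i,t+1)$. Thus $y\prec x$ means that information can travel from $y$ to $x$.

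An \emph{algorithm} is any measurable rule that chooses $\w_x$ from a shared random seed and the gradients obtained at events $y\prec x$. As in~\cite{woodworth}, packet size and memory are unrestricted. The output $\hat\w^i$ of client $i$ is chosen in the same way at $(i,T+1)$. We even allow the rule to know the entire trace in advance, although Algorithm~\ref{alg} below does not use this knowledge.

\subsection{Transmission model of unreliable D2D networks}
Let $\mathcal T$ be a nonempty family of undirected graphs on $[N]$, called the admissible topologies. It may consist of one graph, or of all graphs of degree at most $r$. A \emph{schedule} is a sequence $E_1,E_2,\dots$ in $\mathcal T$. It may depend on the seed and on all problem parameters, but not on deliveries or gradients. This models a transport without acknowledgements, such as UDP.

\begin{assumption}[Independent reciprocal links]\label{as:link}
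If $\{i,j\}\in E_t$, the packet from $j$ to $i$ in round $t$ is delivered with probability $p^{i,j}=p^{j,i}$. No other packet is delivered. Given the schedule, deliveries are independent of one another, of the seed and of the data.
\end{assumption}

Rayleigh fading with a common transmit power $P_{tx}$ is an example. There $p^{i,j}=\exp(-\gamma_{th}\sigma^2|d^{i,j}|^2/P_{tx})$, with decoding threshold $\gamma_{th}$, noise power $\sigma^2$ and distance $|d^{i,j}|$~\cite{wu}. We let one fade erase the whole packet of a round, whereas~\cite{wu} erases its coordinates separately.

\section{Convergence Analysis}\label{sec:conv}
This section specifies the learning problems, introduces the round-trip discrepancy, and states the main result.

\begin{assumption}[$\beta$-smoothness]\label{as:smooth}
The gradient of $f$ is $\beta$-Lipschitz, and $f(0)-\inf f\le\Delta$, where $\beta,\Delta>0$.
\end{assumption}

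\begin{assumption}[Bounded variance]\label{as:var}
For all $\w$ and $Z\sim P_Z^i$, the vector $\nabla F(\w,Z)$ has mean $\nabla f_i(\w)$, and $\E\|\nabla F(\w,Z)-\nabla f_i(\w)\|^2\le\xi_i^2$.
\end{assumption}

\begin{assumption}[Representations]\label{as:rep}
There are known vectors $\phi_1,\dots,\phi_N\in\R^m$ with sum zero such that, for all $\w$ and all $\theta\in\R^N$ with $\sum_j\theta_j=1$,
\begin{equation}
\Big\|\sum_j\theta_j\nabla f_j(\w)-\nabla f(\w)\Big\|\le\Big\|\sum_j\theta_j\phi_j\Big\|.
\end{equation}
\end{assumption}

\begin{remark}
Assumption~\ref{as:rep} formalizes the use of representations in place of gradients in~\cite{wu}. Identical objectives correspond to $\phi_i=0$. Under label skew with $m$ classes, suppose as in~\cite{lebars} that each class gradient is within distance $\zeta$ of the mean class gradient. Then the Cauchy--Schwarz inequality gives $\phi_i=\zeta\sqrt m(\pi_i-\bar\pi)$, where $\pi_i$ lists the class proportions of client $i$ and $\bar\pi$ is their average. As in~\cite{tr}, only $f$ has to be $\beta$-smooth. Our lower bound is not claimed for the smaller class in~\cite{wu}, where every sample loss is $\beta$-smooth.
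\end{remark}

The best error achievable by any design is
\begin{equation}\label{eq:minimax}
\mathcal E^*(T):=\inf\ \sup\ \E\min_{i\in[N]}\|\nabla f(\hat\w^i)\|^2 .
\end{equation}
The infimum is over schedules and algorithms. The supremum is over instances of all dimensions that satisfy Assumptions~\ref{as:smooth}--\ref{as:rep} with the given $\beta$, $\Delta$, $\xi_i$ and $\phi_i$.

If a finite set $S$ of events contains $n_j$ events of client $j$, put
\begin{equation}\label{eq:H}
H(S):=\min_{\sum_j\theta_j=1}\Big\|\sum_j\theta_j\phi_j\Big\|^2+\sum_j\frac{\theta_j^2\xi_j^2}{n_j}.
\end{equation}
The sums run over clients with $n_j>0$, and $H(\emptyset):=\infty$. This quantity bounds the mean squared error of a weighted average of the gradients in $S$, provided that they are all taken at one point. Enlarging $S$ cannot increase it.

Write $[a,a'):=\{y:a\preceq y\prec a'\}$. These events can both hear a model sent at $a$ and report to $a'$. The \emph{round-trip neighborhood discrepancy} is
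\begin{equation}\label{eq:Hbar}
\bar H(R):=\min_{\substack{v\in[N]\\E_1,\dots,E_R\in\mathcal T}}\operatorname{med}H\big([(v,1),(v,R+1))\big),
\end{equation}
where $\operatorname{med}X:=\min\{\tau:\Pp[X\le\tau]\ge1/2\}$ and the probability is over deliveries. It is nonincreasing in $R$. Finally, let
\begin{equation}
\Psi(T):=\min\Big\{\beta\Delta,\ \min_{1\le R\le T}\Big(\frac{\beta\Delta R}{T}+\bar H(R)\Big)\Big\}.
\end{equation}
All proofs are given in the appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:link}--\ref{as:rep} hold. For every family $\mathcal T$, all link probabilities and all representations,
\begin{equation}
c\Lambda^{-6}\,\Psi(T)\le\mathcal E^*(T)\le8\,\Psi(T).
\end{equation}
Moreover, for each $R\le T$, error at most $\bar H(R)+8\beta\Delta R/T$ is achieved with a schedule of period $R$ and one client, chosen in advance, that makes every update and produces the output.
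\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} supports the proposal of~\cite{wu} that a discrepancy governs DFL over lossy links. The right discrepancy is taken over several rounds, at the best client, and over round trips. A gradient that arrives quickly is of no use if its sender has not yet heard a recent model.
\end{remark}

\section{Topology Learning}
By Theorem~\ref{thm:main}, a near-optimal design is obtained by solving
\begin{equation}\label{eq:design}
\min_{R,\,v,\,E_1,\dots,E_R}\ \frac{\beta\Delta R}{T}+\operatorname{med}H\big([(v,1),(v,R+1))\big)
\end{equation}
and repeating the schedule found. A candidate can be evaluated before training, by simulating deliveries and solving the least-squares problem~\eqref{eq:H}. We do not claim that the search over schedules is efficient. This section gives the two results behind the reduction, together with the training algorithm.

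Fix $\tau\ge0$. Write $a\Rightarrow a'$, and call this an \emph{arrow}, if $H([a,a'))\le\tau$. An arrow allows one accurate gradient step. Let $L_\tau(\omega)$ be the largest number of arrows in a chain $a_0\Rightarrow a_1\Rightarrow\cdots$ of events in rounds $1,\dots,T+1$. A chain may move between clients and is chosen with hindsight. Put $R_\tau:=\min\{R:\bar H(R)\le\tau\}$, which may be infinite.

\begin{theorem}\label{thm:leader}
Let Assumption~\ref{as:link} hold. For every schedule and every $\tau\ge0$, with probability at least $1/2$,
\begin{equation}
L_\tau\le C\big(\Lambda+\Lambda^4\,T/R_\tau\big).
\end{equation}
\end{theorem}

The best fixed leader completes an arrow in each period of $R_\tau$ rounds with probability at least $1/2$. Hence a chain that exploits every rare delivery in the network is only polylogarithmically faster.

Algorithm~\ref{alg} performs the training. Each client stores a \emph{record}. It consists of a height $h$, a priority $U$, a model $\w$, an output candidate $\hat\w$, and a table. The table lists, for each client $j$, a count $n_j$ and the mean $\mathbf g_j$ of that many gradients of $j$ at $\w$. Only clients in a set $\mathcal V$ may update the model. The choice $\mathcal V=\{v\}$ gives a fixed leader, and $\mathcal V=[N]$ lets competing models race.

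\begin{algorithm}[t]
\KwIn{Threshold $\tau$ and updaters $\mathcal V$. All clients start with $h=U=0$, $\w=\hat\w=0$ and an empty table.}
\For{$t=1,\dots,T+1$, each client $i$ in parallel}{
Among its own and the received records, keep those with the lexicographically largest key $(h,U)$\;
Merge their tables, keeping for each $j$ the entry with the largest count\;
\If{$i\in\mathcal V$ and the counts give $H\le\tau$}{
Let $\theta$ attain the minimum in~\eqref{eq:H}\;
With probability $1/(h+1)$, set $\hat\w\gets\w$\;
$\w\gets\w-\beta^{-1}\sum_j\theta_j\mathbf g_j$, and $h\gets h+1$\;
Draw $U$ uniformly from $[0,1]$ and clear the table\;
}
If $t=T+1$, output $\hat\w$. Otherwise add a fresh gradient at $\w$ to entry $i$ and transmit the record\;
}
\caption{Training with Round-Trip Discrepancy}\label{alg}
\end{algorithm}

The next theorem relates chains to optimization. It needs no assumption on the links.

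\begin{theorem}\label{thm:trace}
Let Assumptions~\ref{as:smooth}--\ref{as:rep} hold.

(a) On every fixed trace and for every $\tau\ge0$, Algorithm~\ref{alg} with $\mathcal V=[N]$ satisfies
\begin{equation}
\min_i\E\|\nabla f(\hat\w^i)\|^2\le\tau+\frac{C\Lambda^2\beta\Delta}{L_\tau+1}.
\end{equation}

(b) Let the trace and the seed have any joint law, independent of the instance and the samples. For every algorithm, every $\tau>0$ and every integer $K\ge1$, the supremum in~\eqref{eq:minimax} is at least
\begin{equation}
c\min\Big\{\tau,\frac{\beta\Delta}{\Lambda^2K}\Big\}\,\Pp[L_\tau<K].
\end{equation}
\end{theorem}

\begin{remark}
Suppose that Assumption~\ref{as:link} holds and $\mathcal T$ is a single topology. Part (a) and inequality~\eqref{eq:bin} below give error at most $\tau+C\Lambda^2\beta\Delta R_\tau/T$ at the best client. This requires no knowledge of the link probabilities or of the best leader.
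\end{remark}

\begin{remark}\label{rem:packet}
Packets in Algorithm~\ref{alg} carry up to $N+2$ vectors. On a single topology whose links all have $p^{i,j}\ge p_0$, one vector suffices at an extra factor $O(p_0^{-1}\log N)$. Indeed, $R$ samples from each client within $R$ hops of the optimal leader have discrepancy at most $\bar H(R)$. Fix their weights in advance, send the model down a breadth-first tree, and add the weighted gradients on the way up. If each transmission is repeated $\lceil p_0^{-1}\ln(4N)\rceil$ times, a whole pass succeeds with probability at least $1/2$. The leader updates after each complete pass.
\end{remark}

\section{Results on Example Networks}
In place of simulations, this section uses networks that can be analyzed directly to test the hypotheses of Theorem~\ref{thm:main}. In all of them $\xi_i=0$ and $m=1$, and $\phi_i^2\ge\beta\Delta$ for every $i$. Then $H(S)=0$ if $S$ contains two different representations, and $H(S)\ge\beta\Delta$ otherwise.

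First, round trips cannot be replaced by one-way neighborhoods. Take a star with distinct $\phi_i$ and link probability $1/N$. In each round the center hears from some leaf with probability at least $1/2$, so the median of its one-way discrepancy is zero. A round trip within $R$ rounds needs both directions of one link to succeed, which has probability at most $R^2/N$. Theorem~\ref{thm:main} therefore gives $\mathcal E^*(T)\ge c\Lambda^{-6}\beta\Delta\sqrt N/T$ for $T\ge N$. The one-way quantity would suggest $\beta\Delta/T$.

Next we remove one hypothesis at a time. In (b) and (c) below, $\Psi$ is computed under the stated law of deliveries.

\begin{theorem}\label{thm:sharp}
Let $N$ be a multiple of $4$ and $T\ge N$. There are networks on which $\Psi(T)/\mathcal E^*(T)$ is at least:

(a) $c\log N$, with all hypotheses of Theorem~\ref{thm:main};

(b) $cN$, if links are independent but not reciprocal;

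(c) $c\sqrt N$, if deliveries are symmetric and i.i.d.\ across rounds but dependent within a round;

(d) $c\sqrt N/\log N$, if links are independent and reciprocal, $\mathcal T$ consists of all matchings, and the schedules in~\eqref{eq:minimax} may depend on past deliveries.
\end{theorem}

Part (d) identifies where acknowledgements have value. On a single topology, Theorem~\ref{thm:main} shows that even knowledge of future deliveries gains only logarithmic factors. Under a degree budget, knowledge of past deliveries can gain a polynomial factor by steering the topology.

\section{Conclusion}
For independent reciprocal links, unrestricted packets and schedules without feedback, a round-trip discrepancy determines the minimax error of nonconvex DFL under Assumptions~\ref{as:smooth}--\ref{as:rep}, up to logarithmic factors. A fixed leader with a periodic schedule attains this rate. The worst-case logarithmic loss, which lies between $\log N$ and $\Lambda^6$ in order, remains to be determined. Short packets on very weak links, individually smooth losses, and efficient solution of~\eqref{eq:design} also remain open.

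\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
We begin with basic properties of Algorithm~\ref{alg}. An event $x$ \emph{holds} the record stored after its update step, and $h(x)$ is the height of this record. An update \emph{creates} a record. Almost surely, different updates create different keys, and we identify records that have the same key.

\begin{lemma}\label{lem:basic}
The following hold for every $\mathcal V$.

(i) Keys are nondecreasing along $\prec$. If $y\prec x$ hold the same record, the sample of $y$ is in the merged table at $x$.

(ii) Every event satisfies $h(x)\le L_\tau+1$.

(iii) Given the trace and the priorities, a client of final height $h$ satisfies $\E\|\nabla f(\hat\w)\|^2\le\tau+4\beta\Delta/(h+1)$.
\end{lemma}

\begin{IEEEproof}
(i) Neither merging nor updating decreases a key. So the key is constant along a path from $y$ to $x$, and no update occurs on it after $y$. The entries of one client for one record summarize initial segments of a single sequence of samples. Keeping the largest count therefore loses no sample.

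(ii) Suppose a record is created at $a$ and updated at $a'$. All samples in the table at $a'$ come from $[a,a')$, so $a\Rightarrow a'$. The ancestry of a record of height $h\ge1$ thus gives a chain of $h-1$ arrows.

(iii) The test and the weights depend only on counts. Given the trace and the priorities, the ancestry of the final record and the events used in each of its updates are therefore fixed. Let $\w_0=0,\w_1,\dots,\w_h$ be the models along this ancestry, with $\w_{s+1}=\w_s-\mathbf g^{(s)}/\beta$. The samples in $\mathbf g^{(s)}$ are independent of each other and of $\w_s$. Assumptions~\ref{as:var} and~\ref{as:rep} give $\E\|\mathbf g^{(s)}-\nabla f(\w_s)\|^2\le\tau$. By smoothness,
\[
2\beta\big(f(\w_s)-f(\w_{s+1})\big)\ge\|\nabla f(\w_s)\|^2-\|\mathbf g^{(s)}-\nabla f(\w_s)\|^2.
\]
For $h\ge1$, the output is uniform on $\w_0,\dots,\w_{h-1}$, and summing gives the bound $\tau+2\beta\Delta/h$. For $h=0$, use $\|\nabla f(0)\|^2\le2\beta\Delta$.
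\end{IEEEproof}

We also use the following standard fact. If $X$ counts the successes in $n$ independent trials, each of probability at least $q$, then
\begin{equation}\label{eq:bin}
\E\frac1{X+1}\le\frac1{q(n+1)}.
\end{equation}

\emph{Upper bound.} Let $v$ and $E_1,\dots,E_R$ attain~\eqref{eq:Hbar}. Repeat this schedule and run Algorithm~\ref{alg} with $\mathcal V=\{v\}$ and $\tau=\bar H(R)$. Each of the $\lfloor T/R\rfloor$ periods independently yields an arrow $(v,t)\Rightarrow(v,t+R)$ with probability at least $1/2$.

The height of $v$ increases along every such arrow. Otherwise, since there is only one record of each height, all events between its endpoints would hold the same record. By Lemma~\ref{lem:basic}(i), the test at $(v,t+R)$ would then succeed, a contradiction. Lemma~\ref{lem:basic}(iii) and~\eqref{eq:bin} now give error at most $\bar H(R)+8\beta\Delta R/T$. Outputting $0$ gives error at most $2\beta\Delta$. Hence $\mathcal E^*(T)\le8\Psi(T)$.

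\emph{Lower bound.} We use Theorems~\ref{thm:leader} and~\ref{thm:trace}(b), which are proved below. Put $\tau=\Psi(T)/3$, so that $0<\tau\le\beta\Delta/3$. If $1\le R\le\tau T/(\beta\Delta)$, the definition of $\Psi$ gives $\bar H(R)\ge2\tau$. Hence $R_\tau>\tau T/(\beta\Delta)$.

By Theorem~\ref{thm:leader}, there is an integer $K\le C\Lambda^4\beta\Delta/\tau$ such that $\Pp[L_\tau<K]\ge1/2$ for every schedule. Theorem~\ref{thm:trace}(b) then gives $\mathcal E^*(T)\ge c\tau/\Lambda^6$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:leader}}
We use the spread lemma in the following form~\cite[Theorems 1.1 and 1.6]{fknp}. Let $\mathcal U$ be an increasing family of subsets of a finite set, whose minimal members have size at most $s$, where $s\ge2$. Suppose that a random member $W$ of $\mathcal U$ satisfies $\Pp[J\subseteq W]\le q^{|J|}$ for all $J$. Then a set that contains each element independently with probability $\min\{1,C_0q\ln s\}$ belongs to $\mathcal U$ with probability at least $1/2$. Here $C_0$ is universal.

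\begin{lemma}\label{lem:spread}
Let $\omega$ contain each element $e$ of a finite set $X$ independently with probability $p_e>0$. Let $\mathcal C$ be a family with $\Pp[\omega\in\mathcal C]\ge\eta>0$. There is a fixed set $J_0\subseteq X$ with $|J_0|\le\log_2(1/\eta)$ and the following property. For every integer $M\ge8C_0\ln(|X|+2)$, with probability at least $1/2$, the union of $M$ independent copies of $\omega$ contains $\omega'\setminus J_0$ for some $\omega'\in\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the law of $\omega$ given $\omega\in\mathcal C$. Choose $J_0$ to maximize
\[
\mu[J\subseteq\omega]\Big/\prod_{e\in J}2p_e .
\]
This ratio equals $1$ at $J=\emptyset$ and is always at most $2^{-|J|}/\eta$. Hence $|J_0|\le\log_2(1/\eta)$.

Draw $\omega$ from $\mu$ conditioned on $J_0\subseteq\omega$, and put $W=\omega\setminus J_0$. Maximality gives $\Pp[J\subseteq W]\le\prod_{e\in J}2p_e$ for all $J$. Let $\mathcal U$ be the increasing family generated by the possible values of $W$.

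It remains to reduce to equal probabilities. Put $s=|X|+2$. Take $\varepsilon>0$ below all $p_e$ and so small that $\pi:=2C_0\varepsilon\ln s\le1/2$. Replace $e$ by $n_e=\lceil p_e/\varepsilon\rceil\le2p_e/\varepsilon$ copies. Lift $W$ by choosing one copy of each of its elements, uniformly and independently. The lift contains any given $j$ copies with probability at most $(2\varepsilon)^j$.

Apply the spread lemma to the family of sets whose projection lies in $\mathcal U$. If copies are kept independently with probability $\pi$, their projection lies in $\mathcal U$ with probability at least $1/2$. The projection misses the elements $e$ independently, with probabilities
\[
(1-\pi)^{n_e}\ge\exp(-2\pi n_e)\ge\exp(-Mp_e)\ge(1-p_e)^M .
\]
So the union of $M$ copies of $\omega$ stochastically contains the projection.
\end{IEEEproof}

Condition on the schedule, and put
\[
k=\lfloor\log_2(2TN^2)\rfloor+1,\quad M=\lceil8C_0\ln(N^2T+2)\rceil .
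\]
An arrow $(i,t)\Rightarrow(j,t')$ depends only on deliveries in rounds $t,\dots,t'-1$, and we say that it \emph{uses} these rounds. The arrows of a chain use disjoint nonempty sets of rounds. Also, $x\preceq a\Rightarrow a'\preceq x'$ implies $x\Rightarrow x'$.

\emph{Claim.} Suppose that a window of $\ell\le T$ consecutive rounds contains a chain of $k$ arrows with probability more than $1/(2T)$. Then $R_\tau\le8k^2M\ell$.

\emph{Step 1: fixing the endpoints of one arrow.} Number the rounds of the window $1,\dots,\ell$. We may move the start of the chain back to time $1$ and its end forward to time $\ell+1$. So there are fixed events $a_0$ and $a_k$ that are joined by a chain of $k$ arrows with probability at least $1/(2TN^2)$. Let $\mathcal C$ be the family of traces in which this happens. Apply Lemma~\ref{lem:spread}, with $X$ the deliveries of positive probability in the window. We obtain $J_0$ with $|J_0|<k$.

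Let $\mathcal A$ consist of $a_0$ and the receiving events of the deliveries in $J_0$. Let $\mathcal A'$ consist of $a_k$ and their sending events. Both sets are deterministic and have at most $k$ elements.

Take $\omega'\in\mathcal C$ and a chain $a_0\Rightarrow\cdots\Rightarrow a_k$ in it. Since $|J_0|<k$, some arrow $a_{s-1}\Rightarrow a_s$ uses no round of a delivery in $J_0$. This arrow survives in $\omega'\setminus J_0$. Follow a path of $\omega'$ from $a_0$ to $a_{s-1}$. Let $a$ be the receiving event of its last delivery in $J_0$, or $a_0$ if there is none. Likewise, on a path from $a_s$ to $a_k$, let $a'$ be the sending event of the first delivery in $J_0$, or $a_k$ if there is none. Then $a\in\mathcal A$ and $a'\in\mathcal A'$, and $a\Rightarrow a'$ holds in $\omega'\setminus J_0$.

Adding deliveries preserves arrows. By Lemma~\ref{lem:spread} and the pigeonhole principle, there is one fixed pair $(a,a')$ that forms an arrow with probability at least $1/(2k^2)$ in the union of $M$ independent traces of the window. Let $v$ and $v'$ be the clients of $a$ and $a'$.

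\emph{Step 2: slowing down.} Let $\Sigma$ be the schedule of $M\ell$ rounds that repeats each topology of the window $M$ times in a row. Merging each group of $M$ rounds of its trace produces the union from Step~1. The map $(i,t)\mapsto(i,(t-1)M+1)$ sends events of the merged trace to events of the trace of $\Sigma$. It is injective and preserves both clients and $\prec$. Since $H$ is a nonincreasing function of the counts, the map preserves arrows. Thus, under $\Sigma$,
\[
\Pp\big[(v,1)\Rightarrow(v',M\ell+1)\big]\ge\frac1{2k^2}.
\]

\emph{Step 3: returning.} An arrow contains a path between its endpoints. Reversing both time and the direction of every delivery turns a path from $v$ to $v'$ into a path from $v'$ to $v$. By reciprocity, it also turns the law of the trace of $\Sigma$ into the law of the trace of the reversed schedule $\Sigma'$. So $\Sigma'$ carries information from $v'$ to $v$ with probability at least $1/(2k^2)$.

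Run $\Sigma$ for $4k^2$ repetitions and then $\Sigma'$ for $4k^2$ repetitions. All topologies used belong to $\mathcal T$. With probability at least $1-2e^{-2}>1/2$, the first half contains an arrow from $v$ to $v'$ and the second half contains a path back. In that case $(v,1)\Rightarrow(v,8k^2M\ell+1)$. This proves the claim.

To finish, let $\ell\le T$ be the largest nonnegative integer with $8k^2M\ell<R_\tau$. If $\ell=0$, then $L_\tau\le T\le8k^2MT/R_\tau$.

Otherwise, split the rounds into $\lceil T/\ell\rceil\le T$ windows of length at most $\ell$. By the claim and a union bound, with probability at least $1/2$ no window contains a chain of $k$ arrows. A chain then has at most $k-1$ arrows inside each window, and at most one further arrow starting in it. Either $\ell=T$, or $2\ell\ge\ell+1\ge R_\tau/(8k^2M)$. In both cases,
\[
L_\tau\le k\lceil T/\ell\rceil\le k+16k^3MT/R_\tau .
\]
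Since $k,M\le C\Lambda$, the theorem follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:trace}(a)}
Fix the trace. We define the \emph{depth} $D(x)$ of each event by recursion on time. Put
\[
S_k(x):=\{y\prec x:D(y)\ge k-1\}.
\]
Let $D(x)$ be the largest $k\ge1$ with $H(S_k(x))\le\tau$, and let $D(x)=0$ if there is none. Depth is nondecreasing along $\prec$, and $H(S_k(x))\le\tau$ for all $1\le k\le D(x)$. An arrow $a\Rightarrow a'$ implies $D(a')\ge D(a)+1$. Unlike an arrow, the condition on $S_k(x)$ does not require its events to have a common predecessor.

\begin{lemma}\label{lem:race}
There is an integer $k_0\le C\Lambda^2$, depending only on $N$ and $T$, with the following property. With probability at least $1-1/(2T)$, Algorithm~\ref{alg} with $\mathcal V=[N]$ satisfies $h(x)\ge\lfloor D(x)/k_0\rfloor$ at all events.
\end{lemma}

\begin{IEEEproof}
Let $n=N(T+1)$ be the number of events. Put $q=\lceil4\log_2n\rceil$ and $k_0=q(\lfloor\log_2N\rfloor+1)$.

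Fix a height $s$. Let $A(x)$ be the set of records of height $s$ created at events $y\preceq x$. For $s=0$, let $A(x)$ consist of the initial record. A client creates at most one record of each height, so $|A(x)|\le N$. If $h(x)=s$, then $x$ holds the record of highest priority in $A(x)$.

An event with a predecessor of height at least $s$ cannot create a record of height $s$. The behavior of every other event, up to drawing a new priority, depends only on priorities at heights below $s$. Those priorities therefore determine all sets $A(x)$. Given them, the priorities at height $s$ are independent and uniform.

Suppose that $y\prec x$ and $|A(y)|\ge|A(x)|/2>0$. The probability that $A(y)$ contains none of the $q$ highest records of $A(x)$ is at most $2^{-q}$. Take a union bound over $s$, $x$ and $y$. With probability at least $1-n^32^{-q}\ge1-1/(2T)$, no such failure occurs. We assume this from now on.

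We prove by induction on $s$ that $D(x)\ge sk_0$ implies $h(x)\ge s$. The case $s=0$ is trivial. Assume the statement for $s$, and consider an event $x$ with $h(x)=s$ and $D(x)\ge l>sk_0$. All events of $S_l(x)$ have height exactly $s$. They cannot all hold the record of $x$, since Lemma~\ref{lem:basic}(i) would then force an update of that record at $x$. So some $y\prec x$ with $D(y)\ge l-1$ holds a record of height $s$ and strictly lower priority.

If $l\ge sk_0+q$, repeat this step $q$ times. We reach $y\prec x$ with $h(y)=s$ and $D(y)\ge l-q$, whose record ranks below $q$ records of $A(x)$. As no failure occurs, $|A(y)|<|A(x)|/2$.

Now suppose that $h(x)=s$ and $D(x)\ge(s+1)k_0$. We can then halve $\lfloor\log_2N\rfloor+1$ times, reaching an event of height $s$ with $|A(y)|<1$. This is impossible, which completes the induction.
\end{IEEEproof}

Some client $i$ has $D(i,T+1)\ge L_\tau$. By Lemma~\ref{lem:race} and $L_\tau+1\le2T$, its final height $h$ satisfies
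\[
\E\frac1{h+1}\le\frac{k_0}{L_\tau+1}+\frac1{2T}\le\frac{k_0+1}{L_\tau+1}.
\]
Lemma~\ref{lem:basic}(iii) proves part (a). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:trace}(b)}
The conclusion of Lemma~\ref{lem:race} holds with positive probability, while $D$ and $L_\tau$ depend only on the trace. Together with Lemma~\ref{lem:basic}(ii), this gives $D(x)+1\le k_0(L_\tau+2)$ on every trace. Put $B=2k_0K$. Then
\begin{equation}\label{eq:depth}
L_\tau<K\ \text{ implies }\ D(x)<B\text{ for all }x.
\end{equation}
We construct a function with $B$ hidden directions, of which an event $x$ can find at most $D(x)$.

\emph{Step 1: the instance.} Let $\delta=2^{-10}$. Fix a smooth nondecreasing $\Gamma:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\Gamma'\le2$. Put
\[
\gamma(u)=\Gamma(2u/\delta),\qquad\psi(u)=\Gamma(4u/\delta)^2 .
\]
Then $0\le\gamma'\le4/\delta$ and $(\psi')^2\le C\psi$.

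Write $\w=(w_1,\dots,w_B)$ and $Z=(Z_1,\dots,Z_B)$, with blocks in $\R^n$. The instance is specified by vectors $z_k\in\R^n$ and matrices $G_k\in\R^{n\times m}$. Call it \emph{regular} if $1/2\le\|z_k\|^2\le4$ and $\|G_k\|\le2$ for all $k$. Let
\[
\rho(w)=\frac{w}{\sqrt{1+\|w\|^2}},\quad u_k=\langle z_k,\rho(w_k)\rangle,\quad u_0=1 .
\]
With $\alpha=16/(\delta\sqrt\tau)$, define
\begin{align*}
f(\w)&=\tfrac12\|\w\|^2-\sum_{k=1}^B\gamma(u_{k-1})(2+u_k),\\
\chi_k(\w)&=\gamma(u_{k-1})\Big[1-\Gamma\Big(2\sum_{l=k}^B\psi(u_l)\Big)\Big],\\
F(\w,Z)&=f(\w)-\alpha\sum_{k=1}^B\chi_k(\w)\langle Z_k,\rho(w_k)\rangle .
\end{align*}
Under $P_Z^i$, the blocks are independent, with $Z_k\sim\mathcal N(G_k\phi_i,\xi_i^2I/n)$. Since $F$ is affine in $Z$ and $\sum_i\phi_i=0$, the average of the $f_i$ is $f$.

\emph{Step 2: the assumptions.} Let the instance be regular. The first two derivatives of $\rho$ are bounded independently of $n$, and $|u_k|\le2$. Each term of the sum in $f$ involves at most two consecutive blocks and has a bounded Hessian. Grouping even and odd terms shows that $f$ is $\beta_0$-smooth for a universal $\beta_0$. Also, $f(0)-\inf f\le4B$.

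Given $\w$, let $k\in[B]$ be the largest index with $u_{k-1}>\delta/2$. For $l>k$, both $\gamma$ and $\gamma'$ vanish at $u_{l-1}$. For $l<k$, the sum inside $\chi_l$ contains $\psi(u_{k-1})=1$. So $\chi_l$ and $\nabla\chi_l$ vanish at $\w$ for all $l\ne k$.

The gradients $\nabla u_l$ lie in distinct blocks and have norm at most $2$. Hence
\[
\Big\|\nabla\sum_{l\ge k}\psi(u_l)\Big\|^2\le C\sum_{l\ge k}\psi(u_l).
\]
The last sum is at most $1$ wherever the derivative of the outer $\Gamma$ in $\chi_k$ is nonzero. Thus $\|\nabla\chi_k\|\le C$, and
\begin{equation}\label{eq:pert}
\|\nabla F(\w,Z)-\nabla f(\w)\|\le C_1\alpha\|Z_k\|
\end{equation}
for a universal $C_1$. The vector on the left is linear in $Z$, and $k$ does not depend on $Z$. So the variance at client $i$ is at most $C_1^2\alpha^2\xi_i^2$, and Assumption~\ref{as:rep} holds with an extra factor $2C_1\alpha$.

Now rescale the loss to $(\beta_0\kappa^2/\beta)F(\beta\w/(\beta_0\kappa),Z)$, where
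\begin{equation}\label{eq:kappa}
\kappa^2=\min\Big\{\frac1{(2C_1\alpha)^2},\frac{\beta\Delta}{4B\beta_0}\Big\}\ge c\min\Big\{\tau,\frac{\beta\Delta}{\Lambda^2K}\Big\}.
\end{equation}
This multiplies gradients by $\kappa$, and Assumptions~\ref{as:smooth}--\ref{as:rep} hold. The rescaling is known to the algorithm, so we continue in the original variables.

\emph{Step 3: large gradients.} We show that on a regular instance, $u_B<\delta$ implies $\|\nabla f(\w)\|\ge2^{-8}$.

Let $k$ be the first index with $u_k<\delta$. Put $\lambda=\sqrt{1+\|w_k\|^2}$ and $\rho=\rho(w_k)$, so that $1-\|\rho\|^2=\lambda^{-2}$. The $k$-th block of $\nabla f(\w)$ is
\[
g=\lambda\rho-\frac A\lambda(z_k-u_k\rho),
\]
where $A=1+\gamma'(u_k)(2+u_{k+1})$ if $k<B$, and $A=1$ if $k=B$. We have $1\le A\le1+16/\delta$, and so $Au_k\le17$. If $\lambda\ge3$, then
\[
\langle\rho,g\rangle=\lambda-\lambda^{-1}-Au_k\lambda^{-3}\ge2 .
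\]
If $\lambda<3$, we use $\|z_k\|^2-u_k^2\ge\|z_k\|^2\lambda^{-2}$ to get
\[
-\langle z_k,g\rangle\ge\|z_k\|^2\lambda^{-3}-3\delta\ge\tfrac1{54}-3\delta\ge2^{-7}.
\]
Since $\|\rho\|\le1$ and $\|z_k\|\le2$, both cases give $\|g\|\ge2^{-8}$.

\emph{Step 4: the directions stay hidden.} Draw all entries of the $z_k$ and $G_k$ independently from $\mathcal N(0,1/n)$. The instance is regular with probability tending to $1$ as $n\to\infty$. Fix a seed and a trace with $L_\tau<K$, and treat the outputs as queries.

For the sample $Z_x$ of an event $x$, put $Y_{x,k}=z_k+\alpha Z_{x,k}$. Let $\mathcal G_k$ be the $\sigma$-field generated by all $z_l$, $G_l$ and $Z_{x,l}$ with $l\le k$. On the open set where $u_l<\delta/4$ for all $l\ge k$, we have $\gamma(u_l)=\psi(u_l)=0$ for those $l$. On this set,
\begin{equation}\label{eq:ideal}
F(\w,Z_x)=F_x^{<k}(\w)-\gamma(u_{k-1})\big(2+\langle Y_{x,k},\rho(w_k)\rangle\big).
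\end{equation}
Here $F_x^{<k}$ keeps the term $\frac12\|\w\|^2$ and restricts all the displayed sums of Step~1 to indices below $k$. This function is $\mathcal G_{k-1}$-measurable.

Consider an \emph{ideal run}, in which each event $x$ receives the gradient of the right side of~\eqref{eq:ideal} with $k=D(x)+1$. By~\eqref{eq:depth}, $k\le B$. In this run, the query at $x$ is determined by $\mathcal G_{k-1}$ and $(Y_{y,k})_{y\in S_k(x)}$. This follows by induction on time. Predecessors of smaller depth have $\mathcal G_{k-1}$-measurable queries and answers. Predecessors $y$ of equal depth lie in $S_k(x)$ and have $S_k(y)\subseteq S_k(x)$.

The definition of depth gives $H(S_k(x))>\tau$. The vectors $z_k$ and $Y_{y,k}$ are jointly Gaussian and independent of $\mathcal G_{k-1}$, and their $n$ coordinates are i.i.d. Let $i(y)$ be the client of $y$. For coefficients $(c_y)_{y\in S_k(x)}$ with sum $1$,
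\begin{align*}
\E\Big\|\sum_yc_yY_{y,k}\Big\|^2&=1+\alpha^2\Big\|\sum_yc_y\phi_{i(y)}\Big\|^2+\alpha^2\sum_yc_y^2\xi_{i(y)}^2\\
&\ge1+\alpha^2H(S_k(x)).
\end{align*}
The inequality is Cauchy--Schwarz applied within each client. For arbitrary coefficients, $\E\langle z_k,\sum_yc_yY_{y,k}\rangle=\sum_yc_y$. So every linear combination of these vectors has squared correlation at most $1/(\alpha^2\tau)=(\delta/16)^2$ with $z_k$, coordinate by coordinate.

Gaussian regression therefore gives $z_k=z'+z''$ with
\[
z'\sim\mathcal N(0,s_1^2I/n),\qquad z''\sim\mathcal N(0,s_2^2I/n),
\]
where $s_1\le\delta/16$, $s_2\le1$, and $z''$ is independent of the query at $x$. At this query $u_k\le\|z'\|+\langle z'',\rho(w_k)\rangle$, and hence
\[
\Pp[u_k\ge\delta/4]\le\Pp[Q_n\ge4n]+e^{-n\delta^2/128},
\]
where $Q_n$ is chi-squared with $n$ degrees of freedom. For $l>k$, the vector $z_l$ is independent of the query, so the same bound holds for $u_l$.

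Take a union bound over the at most $N(T+1)B$ pairs $(x,l)$. With probability $1-o(1)$ as $n\to\infty$, every ideal query has $u_l<\delta/4$ for all $l>D(x)$. The error term is uniform over algorithms, seeds and traces. When this happens, \eqref{eq:ideal} and induction on time show that the real and ideal runs coincide. In particular, all $N$ outputs have $u_B<\delta/4$.

Finally, average over the seed, the trace and the instance. There is a fixed regular instance on which all outputs have $u_B<\delta$ with probability at least $\Pp[L_\tau<K]-o(1)$. By Step~3, their rescaled gradients then have norm at least $2^{-8}\kappa$. Letting $n\to\infty$ and using~\eqref{eq:kappa} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}
Take $\tau=0$. In (a)--(c), the $\phi_i$ are distinct and there is no choice of topology. We use two observations.

First, suppose that for every $R<R_1$, where $R_1\le T$, every leader under every schedule without feedback has probability below $1/2$ of a round trip through a different representation within $R$ rounds. Then $\Psi(T)\ge\beta\Delta R_1/T$.

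Second, an algorithm that knows the trace can make one exact gradient step per arrow of a longest chain. The events of $[a_s,a_{s+1})$ simply query the model held at $a_s$. The calculation in Lemma~\ref{lem:basic}(iii) gives $\mathcal E^*(T)\le4\beta\Delta\,\E[1/(L_0+1)]$. Suppose that a chain can be extended in each period of $R_2$ rounds with conditional probability at least $1/4$. Then~\eqref{eq:bin} gives $\mathcal E^*(T)\le16\beta\Delta R_2/T$.

The ratio in the theorem is thus at least $R_1/(16R_2)$, and it remains to find $R_1$ and $R_2$.

(a) Take the complete graph with link probability $1/N$. Within $R$ rounds, the expected number of time-respecting closed walks from $v$ is at most $\sum_{l\ge2}\binom RlN^{l-1}N^{-l}\le2^R/N$. So we may take $R_1=\log_2(N/2)$. With probability at least $1/2$, some client $j$ receives the packet sent at $(i,t)$. Then $(i,t)\Rightarrow(j,t+2)$, so $R_2=2$.

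(b) Split the clients into groups $V_1$ and $V_2$ of size $n=N/2$. Packets from $V_1$ to $V_2$ always arrive, each packet from $V_2$ to $V_1$ arrives with probability $n^{-2}$, and there are no other links. A round trip from $v$ needs a delivery from $V_2$ to $V_1$ that is incident to $v$. This has probability at most $R/n$, so $R_1=n/2$.

In round $t+1$, some $j\in V_1$ receives a packet with probability at least $1/2$. Then $(i,t)\Rightarrow(j,t+2)$ for every $i\in V_1$, so $R_2=2$.

(c) In round $t$, an independent uniformly random client $v_t$ exchanges packets with all others, and no other packet arrives. We always have $(v_t,t)\Rightarrow(i,t+2)$ for every $i$, so $R_2=2$.

Fix a leader $v$, and let $I_t=\{i:(v,1)\preceq(i,t)\}$. Until the first round with $v_t\in I_t$, we have $|I_t|=t$, and $v$ receives nothing from a client that has heard from it. A round trip within $R$ rounds thus has probability at most $\sum_{t\le R}t/N\le R^2/N$. So $R_1=\sqrt{N/2}$.

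(d) Take four groups $V_+,V_-,W_+,W_-$ of size $n=N/4$, with $\phi_i=\pm\sqrt{\beta\Delta}$ according to the sign. Each $V_\pm$ is a clique of reliable links. One gateway $g_\pm\in V_\pm$ has reliable links to all of $W_\pm$. Perfect matchings of weak links, of probability $1/n$, join $V_+$ to $W_-$ and $V_-$ to $W_+$. All other probabilities are zero.

With feedback, $g_+$ informs $V_+$ in $\lceil\log_2n\rceil$ rounds of matchings. One round on the weak matching then informs some client of $W_-$ with probability at least $1/2$. The scheduler next pairs that client with $g_-$. The mirrored steps lead back to $g_+$. So $R_2\le C\log N$.

Without feedback, fix a schedule of $R$ matchings. A round trip that visits both signs uses the weak link of some $u\in W_+\cup W_-$. At most $2R$ of these clients are ever paired with a gateway. The probability that any of their weak links delivers a packet is at most $4R^2/n$. For any other $u$, a closed walk through $u$ needs its weak link to succeed in both directions. The total probability of this is at most $2n(R/n)^2$. The sum is at most $6R^2/n$, so $R_1=\sqrt{n/12}$. \hfill$\blacksquare$

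\end{document}
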